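# QUANTUM ONLINE LEARNING OF MDPS WITH CONTINUOUS STATE SPACE WITHOUT A DISCRETIZATION ORACLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that a quantum learner achieves $\tilde O(\sqrt T)$ regret on a class of average-reward Markov decision processes (MDPs) whose classical minimax regret is linear in $T$. The dynamics depend on the continuous state through one of $S$ cells, which are arbitrary measurable sets unknown to the learner. In each step the environment makes one transition, hands over the next state in superposition, and keeps the cell to itself. There is no simulator, inverse oracle or reset, and every transition counts towards the regret. The bound is polynomial in $S$, the number of actions and the bias span. It is independent of the dimension of the state space and requires no smoothness or function class. We also obtain sublinear regret in polynomial time, and $\tilde O(T^{2/3})$ regret when the environment keeps a general finite-dimensional quantum record of the state. The main subroutine compresses a stream of quantum states from an unknown low-dimensional subspace, in real time and without error.

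## 1 INTRODUCTION

**Continuous state spaces.** A learner in a continuous MDP may never visit the same state twice, so it must be told which states resemble each other. This information can be a metric in which the MDP is smooth [2], and then the regret exponent tends to one as the dimension grows. It can also be a class of candidate decoders, value functions or features [3, 4, 5]. Without such information, a classical learner cannot guarantee sublinear regret even when there are only two kinds of states.

**Quantum online learning.** Ref. [1] asks whether quantum access lets continuous MDPs be learned at the finite-state rate $\sqrt T$. Its transition oracle maps a cell $s$ and an action $a$ to the superposition $\int\sqrt{p(x|s,a)}\,|x\rangle\,dx$. A discretization oracle then computes the cell of $x$, which is the input of the next transition. As in [6], the gain in regret comes from amplitude estimation, which calls the transition oracle and its inverse many times. Ambainis, Doriguello and Lim [7] observe that it is unclear what regret such calls should incur, and move them to an offline phase that is free of regret.

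**The question.** In the loop of [1], the dynamics read only the cell, so the position inside the cell stays in superposition. We let the environment run this loop once per time step and give the learner only the register containing $x$. The learner has no discretization oracle and makes no further calls. Can it still learn at the rate $\sqrt T$?

**Our contribution.** The answer is yes.

- For every MDP with $S$ unknown cells, $A$ actions and bias span $H$, we obtain regret $\tilde O(H\,\mathrm{poly}(S,A)\sqrt T)$ (Theorem 2). This includes all block MDPs. A second algorithm has sublinear regret and runs in polynomial time (Theorem 3).
- If the cell is replaced by any finite-dimensional quantum record of the state, we obtain regret $\tilde O(T^{2/3})$ (Theorem 4). Every MDP of finite nonnegative rank can be presented in this way.
- Classical learners have minimax regret $\Omega(T)$ already for $S=A=2$. So do quantum learners that keep no quantum memory between steps. Every learner has minimax regret $\Omega(\sqrt T)$ (Theorem 5).

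Two obstacles must be overcome. First, the incoming registers lie in a small subspace, but learning a classical description of it takes a time that grows with the state space. We construct a machine that maps this unknown subspace onto $\mathbb C^D$, exactly and from the first step (Theorem 1). Second, each register arrives only once, and the measurement that selects an action destroys information needed for learning. Setting registers aside for tomography leads to $T^{2/3}$ regret. We reach $\sqrt T$ by arranging for the tomography error to enter only at second order.

**Related work.** The closest separation is due to Dunjko, Liu, Wu and Taylor [8], who embed Simon's problem in specially constructed environments. Lumbreras et al. [9] prove square-root regret for episodic environments with hidden quantum memory, for a finite-dimensional model class under an observability condition. We know of no earlier sublinear regret bound for block MDPs that is free of both the size of the observation space and a function class. Appendix A discusses further work and the sources of the techniques.

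## 2 PRELIMINARIES

**Notations.** The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. A scalar added to an operator means that multiple of the identity. For $X,Y\succeq0$ let $\mathrm d(X,Y)=\|\sqrt X-\sqrt Y\|_2$. The letter $C$ denotes a sufficiently large absolute constant. The notation $\tilde O$ hides powers of logarithms of all parameters.

**Computational model.** The learner has quantum memory and may apply any quantum operation between steps. Actions and rewards are classical. When we discuss running time, a state is stored in $q$ qubits and arithmetic operations have unit cost, as in [1].

**Quantum subroutines.** We use the following known results.

**Fact 1** (Hellinger distance)**.** *The distance $\mathrm d$ does not increase under quantum channels [10]. By Hölder's inequality, $\|X-Y\|_1\le \mathrm d(X,Y)\big(2\sqrt{\operatorname{tr}X}+\mathrm d(X,Y)\big)$, and $\mathrm d(X,Y)^2\le4(1-\|\sqrt X\sqrt Y\|_1)$ when $X,Y$ are states.*

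**Fact 2** (Tomography [11])**.** *There is a measurement on $c$ copies of a $\kappa$-dimensional state $\omega$ whose output state $\hat\omega$ satisfies, with probability at least $1-\delta$,*
$$1-\|\sqrt\omega\sqrt{\hat\omega}\|_1=O\big((\kappa^2\ln(c+1)+\ln(1/\delta))/c\big).$$

**Fact 3** (Representation theory [12, 13])**.** *(a) Under $U(D)\times U(D)$, the space $\mathrm{Sym}^t(\mathbb C^D\otimes\mathbb C^D)$ decomposes as $\bigoplus_\mu \mathcal V_\mu\otimes \mathcal V_\mu$, where the $\mathcal V_\mu$ are pairwise inequivalent irreducible representations of $U(D)$. (b) The sum of transpositions $\sum_{j<t}(j\;t)$ has integer spectrum in every unitary representation of the symmetric group.*

**Fact 4** (Singular vector transformation [14])**.** *Let $U$ be a unitary and $P,P'$ projectors, and let the nonzero singular values of $P'UP$ be at least $a$. On the orthogonal complement of its kernel, the polar part of $P'UP$ can be applied to error $\epsilon$ with $O(a^{-1}\log(1/\epsilon))$ uses of $U$, $U^\dagger$, one-qubit gates and controlled reflections about $P$ and $P'$.*

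## 3 MARKOV DECISION PROCESSES

Let $\mathcal X$ be a Borel space with a $\sigma$-finite measure $dx$, and let there be $A$ actions. Rewards lie in $\{0,1\}$. We write $p(r,x'|x,a)$ for the joint density of the reward and the next state.

**Assumption 1.** *For a known $H\ge1$, there are $\rho^*\in[0,1]$ and a measurable $h:\mathcal X\to[0,H]$ such that*
$$\rho^*+h(x)=\max_a\mathbb E[\,r+h(x')\mid x,a\,]\qquad\text{for all }x. \tag{1}$$

Thus $\rho^*$ is the optimal average reward. Let $\pi^*(x)$ be the first maximizing action. The regret is $T\rho^*-\sum_{t\le T}r_t$.

### 3.1 Quantum-accessible environments

**Definition 1** (Coherent environment)**.** *A coherent environment consists of unit vectors $g(x)\in\mathbb C^S$ depending measurably on $x$, probability densities $q_1,\dots,q_n$ on $\mathcal X$, an initial index $w_1\in[n]$, and for each action $a$ a POVM $\{M^a_{w,r}\}_{w\in[n],\,r\in\{0,1\}}$ on $\mathbb C^S$. In step $t$ it prepares*
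$$|\Psi_{w_t}\rangle=\int\sqrt{q_{w_t}(x)}\;|x\rangle\,|g(x)\rangle\,dx .$$
*It sends the first register to the learner and keeps the second, called the record. On receiving an action $a_t$, it measures the record with $M^{a_t}$, obtains $(w_{t+1},r_t)$, and reveals only $r_t$.*

*The environment is **sharp** if each $g(x)$ is a standard basis vector $|s(x)\rangle$ and each $M^a_{w,r}$ is diagonal.*

The record takes the place of the garbage register in the oracle of [1]. A classical learner measures $x$ on arrival. It then faces exactly the fully observed MDP
$$p(r,x'|x,a)=\sum_w\langle g(x)|M^a_{w,r}|g(x)\rangle\,q_w(x'),$$
and Assumption 1 and the regret refer to this MDP.

The learner knows $A,H,n,T$ and an integer $D\ge n$ that bounds the dimension of
$$\mathcal K_0=\operatorname{span}\{\,x\mapsto\sqrt{q_w(x)}\,\langle s|g(x)\rangle:\ w\in[n],\ s\in[S]\,\}\subseteq L^2(\mathcal X).$$
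The choice $D=Sn$ is always valid. The learner knows nothing about $g$, the $q_w$ or the POVMs.

### 3.2 Discretization of state space

*Unknown cells.* Suppose the mean reward and the next-state density depend on $x$ only through its cell $s(x)\in[S]$. Take $q_{(s,a)}=p(\cdot|s,a)$ and $M^a_{(s,a),r}=\Pr(r|s,a)\,|s\rangle\langle s|$, with one more index for the initial distribution. This is a sharp environment with $n=SA+1$, and it is the loop of [1]. In a block MDP [3] each cell has a single emission density, and we may take $n=D=S$.

*Finite nonnegative rank.* Suppose $p(x'|x,a)=\sum_w\alpha_w(x,a)q_w(x')$, where $\alpha(x,a)$ is a probability vector. Both $\alpha$ and the mean reward may be arbitrary measurable functions of $x$. Take
$$g(x)=\bigotimes_a\sum_{w,r}\sqrt{\alpha_w(x,a)\Pr(r|x,a)}\;|w,r\rangle ,$$
and let $M^a$ read the $a$-th factor. This is a coherent environment with $S=(2n)^A$.

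## 4 ONLINE COMPRESSION

Let $\mathcal H$ be a separable Hilbert space. After $t$ steps our machine has memory $\mathcal M_t=\mathrm{Sym}^t(\mathcal H\otimes\mathbb C^D)$, with $\mathcal M_0=\mathbb C$. Let $\mathsf S_t$ be the projector onto $\mathcal M_t$. Define $C_t:\mathcal M_{t-1}\otimes\mathcal H\to\mathcal M_t\otimes\mathbb C^D$ by
$$C_t(u\otimes\psi)=\sum_{i=1}^D\mathsf S_t\big(u\otimes\psi\otimes|i\rangle\big)\otimes|i\rangle. \tag{2}$$
This map attaches half of a maximally entangled pair to the new register and symmetrizes the result into the memory. Step $t$ of the machine applies the polar part $V_t$ of $C_t$ and outputs the last factor. On the kernel of $C_t$ it reports failure.

**Theorem 1** (Online compression)**.** *Let $\mathcal K\subseteq\mathcal H$ be any subspace of dimension $D$. Let any process interact with the machine and feed it only registers supported on $\mathcal K$, possibly entangled and adaptively chosen. The final state of the process is exactly what it would be if one Haar-random unitary $W:\mathcal K\to\mathbb C^D$ had been drawn at the start and applied to every input.*

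*If $\mathcal H$ consists of $q$ qubits, step $t$ can be implemented to error $\epsilon$ with $\mathrm{poly}(t,D,q,\log(1/\epsilon))$ gates.*

The machine does not depend on $\mathcal K$. The proof is in Appendix B.

## 5 QUANTUM ALGORITHM FOR ONLINE LEARNING MDPS

All our algorithms pass every incoming register through the machine. By Theorem 1, we may assume that the registers have dimension $D$ and are written in a fixed unknown basis.

### 5.1 Plans and probes

A *plan* is a triple $f=(\rho,\mathbf h,\Pi)$, where $\rho\in[0,1]$, $0\preceq\mathbf h\preceq H$ is an operator on $\mathbb C^D$, and $\Pi=\{\Pi_a\}$ is a POVM on $\mathbb C^D$. A plan is executed in *rounds*.

- With probability $1-\gamma$ a round is *ordinary*. The learner measures the register with $\Pi$ and plays the outcome.
- With probability $\gamma$ it is a *probe*, which lasts two steps. The learner stores the register, plays a uniformly random action $a$ and receives $r$. It then stores the next register and plays the first action.

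The *sample* of a probe consists of the first register, $a$, $r$ and the second register. It lives on $\mathbb C^D\otimes\mathcal Y$, where $\mathcal Y=\mathbb C^A\otimes\mathbb C^2\otimes\mathbb C^D$, and has dimension $\kappa=2AD^2$. Put $\lambda=2AH$ and
$$\Gamma(\mathbf h)=|1\rangle\langle1|\otimes I+I\otimes\mathbf h,\qquad F_f=\frac1{2H}\sum_a\Pi_a\otimes|a\rangle\langle a|\otimes\Gamma(\mathbf h),$$
$$O_f=(\rho+\mathbf h)\otimes I-\lambda F_f .$$
The observable $\Gamma(\mathbf h)$ is reward plus next value, and $O_f$ is the Bellman error of the plan. We have $0\preceq F_f\preceq I$ and $\|O_f\|\le\lambda$.

A *hypothesis* is a plan $f$ together with an operator $0\preceq K\preceq I$ on $\mathbb C^D\otimes\mathcal Y$ such that
$$\rho+\mathbf h=\lambda\operatorname{tr}_{\mathcal Y}(K^2F_f). \tag{3}$$
Here $K$ represents the square root of the transition kernel, and (3) is its Bellman equation. The set of hypotheses is compact.

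### 5.2 The algorithm

Throughout, we set
$$\ell=\ln(2\kappa HT/\delta),\qquad\beta=C\kappa^2\ell/\gamma,\qquad\zeta=CH\big(\sqrt{T\ell}+\gamma T\big).$$

---

**Algorithm 1** Online learning without a discretization oracle

**Parameters:** $\gamma=\kappa^2\sqrt{A/T}$, $\ m=\lceil C\kappa^2\ell\rceil$, $\ \eta=\sqrt{\kappa\beta}$, $\ \xi=\zeta+56\lambda\sqrt m\,\eta^2$, $\ B=3\sqrt m\,\xi$.

Start with an empty list of constraints. **For** episodes $j=1,2,\dots$ **do**

1. Choose a hypothesis $(f_j,K_j)$ with the largest $\rho_j$ among those satisfying all constraints. If there is none, choose any hypothesis.
2. Execute $f_j$ until, at the end of a round, the shortfall $Z=\sum_t(\rho_j-r_t)$ of this episode is at least $B$.
3. Randomly permute the $c$ samples of this episode and apply Fact 2 to obtain $\hat\omega$. Set $\hat\Omega=c\hat\omega/\gamma$, or $\hat\Omega=0$ if $c=0$. Set $\hat R=\sqrt{\operatorname{tr}_{\mathcal Y}\hat\Omega}\otimes I$.
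4. Consider the following two constraints on a hypothesis $(f,K)$:
$$\Big(\|\hat RK-\sqrt{\hat\Omega}\|_2^2+\|\hat RF_f-F_f\hat R\|_2^2\Big)^{1/2}\le3\eta, \tag{4}$$
$$\Big|\lambda\operatorname{Re}\operatorname{tr}\big[\hat R^2(K_j^2-K^2)F_{f_j}\big]-Z\Big|\le\xi. \tag{5}$$
If the left side of (4) at $(f_j,K_j)$ exceeds $9\sqrt m\,\eta$, add (4) to the list. Otherwise add (5).

---

Only about $\sqrt T$ probes are made, so tomography has relative error of order $T^{-1/4}$ at best. If a hypothesis is wrong at that scale, (4) removes it. Otherwise, the tomography error enters (5) multiplied by the error of the hypothesis, and the product has order $T^{-1/2}$ per step. Constraint (5) can then use the rewards of all ordinary rounds at their full precision.

**Theorem 2** (Square-root regret)**.** *In every sharp environment satisfying Assumption 1, with probability at least $1-\delta$, Algorithm 1 has regret*
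$$\tilde O\big(H\kappa^5\sqrt{AT}\big),\qquad\kappa=2AD^2 .$$
*In particular, the regret for an MDP with $S$ unknown cells is $\tilde O(H\,\mathrm{poly}(S,A)\sqrt T)$, whatever the state space and the shape of the cells.*

Step 1 is a nonconvex optimization. It can be avoided at the price of a worse exponent.

**Theorem 3** (Polynomial time)**.** *For every $\epsilon\in(0,1)$ there is a learner with running time $\mathrm{poly}(T,D,A,q)$ whose expected regret, in every sharp environment satisfying Assumption 1, is at most $\epsilon T$ whenever $T\ge\mathrm{poly}(D,A,H,1/\epsilon)$.*

**Theorem 4** (General records)**.** *There is a learner whose regret, in every coherent environment satisfying Assumption 1, is $\tilde O\big(H(n^2A\kappa T)^{2/3}\big)$ with probability at least $1-\delta$.*

**Theorem 5** (Lower bounds)**.** *(a) Let a learner keep only classical information from one step to the next. For every $T$ there is a sharp environment with $\mathcal X=[0,1]$, $S=A=D=2$, $n=1$ and $h=0$ in which its expected regret is at least $T/4$. (b) For $T\ge A\ge2$, every learner has expected regret $\Omega(\sqrt{AT})$ in some sharp environment with $S=n=1$.*

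The proofs are in Appendices C to G.

## 6 DISCUSSION AND CONCLUSION

When the next state arrives in superposition, one transition per step is enough to learn an MDP with unknown cells at the finite-state rate in $T$. The advantage has two sources, and both are necessary. The learner needs quantum memory, by Theorem 5. The environment must keep only a limited record, because a full copy of $x$ would make the learner's register classical.

This access model is an assumption about the environment, and an arbitrary classical simulator does not provide it. The bounds are polynomial in the number of cells, so they do not remove the curse of dimensionality for MDPs that need exponentially many cells. The exponents of $S$ and $A$ are large and have not been optimized.

Three questions remain open. Can $\sqrt T$ regret be reached in polynomial time? Can it be reached for general records with a polynomial prefactor? How much of the advantage survives when noise moves some registers out of $\mathcal K_0$?

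## REFERENCES

[1] Anonymous. Quantum algorithm for online learning of MDPs with continuous state space. Manuscript under double-blind review.

[2] R. Ortner and D. Ryabko. Online regret bounds for undiscounted continuous reinforcement learning. *NeurIPS*, 2012.

[3] S. Du, A. Krishnamurthy, N. Jiang, A. Agarwal, M. Dudík and J. Langford. Provably efficient RL with rich observations via latent state decoding. *ICML*, 2019.

[4] N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford and R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.

[5] A. Agarwal, S. Kakade, A. Krishnamurthy and W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. *NeurIPS*, 2020.

[6] H. Zhong, J. Hu, Y. Xue, T. Li and L. Wang. Provably efficient exploration in quantum reinforcement learning with logarithmic worst-case regret. *ICML*, 2024.

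[7] A. Ambainis, J. F. Doriguello and D. Lim. A bit of freedom goes a long way: Classical and quantum algorithms for reinforcement learning under a generative model. arXiv:2507.22854.

[8] V. Dunjko, Y.-K. Liu, X. Wu and J. M. Taylor. Exponential improvements for quantum-accessible reinforcement learning. arXiv:1710.11160.

[9] J. Lumbreras, R. C. Huang, Y. Hu, M. Fanizza and M. Gu. Reinforcement learning for quantum processes with memory. arXiv:2603.25138.

[10] A. Uhlmann. Relative entropy and the Wigner–Yanase–Dyson–Lieb concavity in an interpolation theory. *Commun. Math. Phys.* 54, 1977.

[11] J. Haah, A. W. Harrow, Z. Ji, X. Wu and N. Yu. Sample-optimal tomography of quantum states. *IEEE Trans. Inf. Theory* 63, 2017.

[12] R. Goodman and N. Wallach. *Symmetry, Representations, and Invariants*. Springer, 2009.

[13] A. Okounkov and A. Vershik. A new approach to representation theory of symmetric groups. *Selecta Math.* 2, 1996.

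[14] A. Gilyén, Y. Su, G. H. Low and N. Wiebe. Quantum singular value transformation and beyond. *STOC*, 2019.

[15] A. Krishnamurthy, G. Li and A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405.

[16] N. Isogai, S. Yoshida and M. Murao. Advantage of sample complexity in quantum PAC learning requires inverse access to state-preparation unitaries. arXiv:2609.38403.

[17] M. Gu, K. Wiesner, E. Rieper and V. Vedral. Quantum mechanics can reduce the complexity of classical models. *Nat. Commun.* 3, 2012.

[18] J. Bergou and M. Hillery. Universal programmable quantum state discriminator that is optimal for unambiguously distinguishing between unknown states. *Phys. Rev. Lett.* 94, 2005.

[19] G. Sentís, A. Monràs, R. Muñoz-Tapia, J. Calsamiglia and E. Bagan. Unsupervised classification of quantum data. *Phys. Rev. X* 9, 2019.

[20] S. Chen, J. Cotler, H.-Y. Huang and J. Li. Exponential separations between learning with and without quantum memory. *FOCS*, 2021.

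[21] E. Tang, J. Wright and M. Zhandry. Conjugate queries can help. arXiv preprint, 2025.

[22] G. Alagic, C. Majenz and A. Russell. Efficient simulation of random states and random unitaries. *EUROCRYPT*, 2020.

[23] V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21, 2018.

[24] R. Brafman and M. Tennenholtz. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. *JMLR* 3, 2002.

[25] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32, 2002.

## A RELATED WORK

Classically, Krishnamurthy, Li and Sekhari [15] learn block MDPs without a decoder class. They need a policy class, a local simulator and an exploratory reset distribution. In quantum PAC learning, forward-only access gives no worst-case advantage [16]. Our setting differs in that the point on which the learner acts is itself given in superposition.

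Non-orthogonal records go back to the quantum models of stochastic processes in [17]. The use of stored unknown states to classify new ones appears in programmable discrimination [18] and quantum clustering [19]. Separations based on quantum memory are known for state-learning tasks [20].

The batch version of Theorem 1, in which all registers are available at once, is a random dimension reduction that follows from Schur–Weyl duality. It is close to the random purification channel [21], and we do not claim it as new. Stateful simulation of a Haar-random unitary on a *known* space is due to [22]. Here the space is unknown, and each output must be released before the next input exists.

The elimination scheme behind Theorem 4 follows [4]. Making a nuisance estimate enter at second order is the principle of doubly robust estimation [23]. The algorithm of Theorem 3 is an operator version of R-max [24].

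## B PROOF OF THEOREM 1

**Singular values.** On vectors symmetric in the first $t-1$ factors, $\mathsf S_t=\frac1t\big(I+\sum_{j<t}(j\;t)\big)$. Tracing one factor out of a swap gives the identity. Hence
$$C_t^\dagger C_t=\frac1t\Big(D+\sum_{j<t}\mathrm{SWAP}^{\mathcal H}_{j,t}\Big), \tag{6}$$
where the swaps act only on the $\mathcal H$ factors. By Fact 3(b), the nonzero eigenvalues of (6) are at least $1/t$.

Let $\mathcal M_t^{\mathcal K}=\mathrm{Sym}^t(\mathcal K\otimes\mathbb C^D)$. The space $\mathcal M^{\mathcal K}_{t-1}\otimes\mathcal K$ is invariant under (6), and $C_t$ maps it into $\mathcal M_t^{\mathcal K}\otimes\mathbb C^D$. So the restriction of $V_t$ to this space is the polar part of the restriction of $C_t$. We work with these restrictions from now on.

**The memory as a function of $W$.** Let $\mathcal U$ be the set of unitaries $\mathcal K\to\mathbb C^D$, with Haar probability measure. Consider the linear map
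$$\bigotimes_{j\le t}\big(\psi_j\otimes|i_j\rangle\big)\longmapsto\Big(W\mapsto\prod_{j\le t}\langle i_j|W|\psi_j\rangle\Big).$$
It is invariant under permuting the factors. Let $E_t:\mathcal M_t^{\mathcal K}\to L^2(\mathcal U)$ be its restriction. Symmetric tensors correspond bijectively to homogeneous polynomials in the entries of $W$, and a polynomial that vanishes on all unitaries is zero. Thus $E_t$ is injective, $G_t=E_t^\dagger E_t$ is positive definite, and $\iota_t=E_tG_t^{-1/2}$ is an isometry.

Define the unitary $\mathsf M:L^2(\mathcal U)\otimes\mathcal K\to L^2(\mathcal U)\otimes\mathbb C^D$ by $\mathsf M(\varphi\otimes\psi)(W)=\varphi(W)\,W\psi$. By (2),
$$(E_t\otimes I)\,C_t=\mathsf M\,(E_{t-1}\otimes I). \tag{7}$$

**The polar part.** By invariance of Haar measure, $G_t$ commutes with $U(\mathcal K)\times U(D)$. By Fact 3(a) and Schur's lemma, it is a positive scalar on each isotypic component of $U(\mathcal K)$. The map $C_t$ intertwines the actions of $U(\mathcal K)$. Therefore
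$$(G_t^{1/2}\otimes I)\,C_t=C_tJ$$
for an operator $J$ that is a positive scalar on each isotypic component of $\mathcal M_{t-1}^{\mathcal K}\otimes\mathcal K$. Such an operator commutes with every intertwiner, including $G_{t-1}\otimes I$. Hence $P=J(G_{t-1}^{-1/2}\otimes I)$ is positive definite, and (7) gives
$$(\iota_t\otimes I)\,C_tP=(E_t\otimes I)\,C_t\,(G_{t-1}^{-1/2}\otimes I)=\mathsf M\,(\iota_{t-1}\otimes I).$$
The right side is an isometry, so $PC_t^\dagger C_tP=I$. Thus $C_t$ is injective on this space and $P=(C_t^\dagger C_t)^{-1/2}$. It follows that $V_t=C_tP$ and
$$(\iota_t\otimes I)\,V_t=\mathsf M\,(\iota_{t-1}\otimes I). \tag{8}$$

**Conclusion.** Consider an ideal machine whose memory is $L^2(\mathcal U)$, starts in the constant function, and applies $\mathsf M$ in every step. By (8) and induction, the joint states of the real and ideal experiments after $t$ steps differ only by the isometry $\iota_t$ on the memory. The ideal machine uses its memory only as a control for $W$. Tracing the memory out therefore gives the Haar average over $W$.

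**Implementation.** The map $C_t/\sqrt D$ prepares a maximally entangled pair and then projects with $\mathsf S_t$. Its nonzero singular values are at least $(tD)^{-1/2}$, so Fact 4 applies. To reflect about a symmetric subspace, prepare a uniform superposition of permutations, apply the controlled permutation, reflect about the uniform superposition, and uncompute. This takes polynomially many gates. $\square$

## C ANALYSIS OF EPISODES

### C.1 The compressed environment

Adjoin $D$ unreachable atoms to $\mathcal X$, each a copy of some existing state. Let $\mathcal K$ be spanned by $\mathcal K_0$ and enough of these atoms to have dimension $D$. By Theorem 1, it suffices to prove the upper bounds when a fixed unitary $W:\mathcal K\to\mathbb C^D$ is applied to every register. We identify $\mathcal K$ with $\mathbb C^D$ through $W$.

Let $\tau_w$ be the learner's marginal of $\Psi_w$. Let $\Omega_w$ be the state of the sample of a probe that starts at index $w$. For a plan $f$, put $v(w)=\operatorname{tr}(\tau_w\mathbf h)$.

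An ordinary round at $w$ yields $(a,w',r)$ with probability $\langle\Psi_w|\Pi_a\otimes M^a_{w',r}|\Psi_w\rangle$. A probe picks $a$ with probability $1/A$, and the factor $\lambda/(2H)=A$ in $O_f$ compensates for this. Hence
$$e_f(w):=\operatorname{tr}(\Omega_wO_f)=\rho+v(w)-\mathbb E[\,r+v(w')\mid\text{ordinary round at }w\,]. \tag{9}$$

Define the true plan $f^*=(\rho^*,\mathbf h^*,\Pi^*)$ by compressing to $\mathcal K$ the operators of multiplication by $h$ and by $\mathbb 1[\pi^*(x)=a]$. Since $\Psi_w\in\mathcal K\otimes\mathbb C^S$, compression does not change expectations in $\Psi_w$. Integrating (1) against $q_w$ gives
$$e_{f^*}(w)=0\qquad\text{for all }w. \tag{10}$$

### C.2 Concentration

We let the last round finish, which changes the regret by at most one. There are at most $T$ rounds. For an episode, let $N(w)$ count its rounds that start at $w$, and put $\Omega=\sum_wN(w)\Omega_w$.

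**Lemma 1.** *Run Steps 2 and 3 of Algorithm 1 with any $\gamma\in(0,1]$, any threshold $B$ and adaptively chosen plans. With probability at least $1-\delta$, every completed episode with plan $f$ satisfies*
$$\text{(a)}\ \ |Z-\operatorname{tr}(\Omega O_f)|\le\zeta,\qquad\text{(b)}\ \ \mathrm d(\hat\Omega,\Omega)^2\le\beta .$$

*Proof.* (a) Assign to each round its shortfall, plus $v$ at its starting index, minus $v$ at the starting index of the next round. This quantity is at most $3H$ in absolute value, and its sum over the episode is within $H$ of $Z$. By (9), its conditional mean is within $5H\gamma$ of $e_f(w)$. By the maximal Azuma inequality, with probability $1-\delta/3$ the martingale fluctuation over every interval of rounds is $O(H\sqrt{T\ell})$.

(b) The *type* of a probe is the tuple $y=(w,a,r,w',r',w'')$ of its indices, first action and rewards. There are $k=4An^3\le\kappa^2$ types. Condition on the classical history up to the end of the episode, including the hidden indices. The stored registers are untouched and their records have been measured. So the samples are in a product state, in which a sample of type $y$ has a state $\omega_y$ depending only on $y$. Moreover $\Omega_w=\sum_y\Pr(y|w)\,\omega_y$.

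Let $c_y$ count the probes of type $y$, and let $\bar c_y=\gamma\sum_wN(w)\Pr(y|w)$ be its compensator. Apply Freedman's inequality with a union bound over types, intervals of rounds and dyadic ranges of $\bar c_y$. With probability $1-\delta/3$, we always have $|c_y-\bar c_y|=O(\sqrt{\bar c_y\ell}+\ell)$. This implies $(\sqrt{c_y}-\sqrt{\bar c_y})^2=O(\ell)$. Let $\Omega'=\sum_yc_y\omega_y$. Applying Fact 1 to the channel $y\mapsto\omega_y$ gives
$$\mathrm d(\Omega',\gamma\Omega)^2=O(\kappa^2\ell).$$

If $c=0$, this proves (b). Otherwise, $c$ independent draws from the distribution $(c_y/c)_y$ reproduce the counts $(c_y)_y$ with probability at least $(c+1)^{-k}$. Given these counts, their order is uniform. So the state of the permuted samples is at most $(c+1)^k(\Omega'/c)^{\otimes c}$ in the operator order.

Apply Fact 2 with failure probability $\delta(c+1)^{-k}/(3T)$. By Fact 1, $\mathrm d(c\hat\omega,\Omega')^2=O(\kappa^2\ell)$ except with conditional probability $\delta/(3T)$. Take a union bound over episodes, use the triangle inequality, and divide by $\gamma$. $\square$

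### C.3 Counting episodes

**Lemma 2.** *Let $L_1,\dots,L_m$ be linear maps from $\mathbb R^p$ to Euclidean spaces, and let $z_1,\dots,z_m\in\mathbb R^p$. Suppose that $\|L_iz_j\|\le1$ for $i<j$, that $\|L_jz_j\|\ge\sqrt m$ for all $j$, and that $\|L_i\|\|z_j\|\le b$ for all $i,j$. Then $m\le p\log_2(1+mb^2)$.*

*Proof.* Rescale so that $\|z_j\|\le1$ and $\|L_i\|\le b$. Let $\Lambda_j=I+\sum_{i<j}L_i^\top L_i$. Then $z_j^\top\Lambda_jz_j\le m$, so $z_j^\top\Lambda_{j+1}z_j\ge2z_j^\top\Lambda_jz_j$. Since also $\Lambda_{j+1}\succeq\Lambda_j$, the determinant at least doubles at each step. Hence $2^m\le\det\Lambda_{m+1}\le(1+mb^2)^p$. $\square$

## D PROOF OF THEOREM 2

If $\gamma>1$, the claimed bound exceeds $T$. So assume $\gamma\le1$, and work on the event of Lemma 1.

### D.1 The true hypothesis

In a sharp environment, $\mathcal K$ is the orthogonal sum of its parts supported on the individual cells. Let $P_s$ be the corresponding projectors. Then $\Psi_w=\sum_s\phi_{w,s}\otimes|s\rangle$ with $\phi_{w,s}$ in the range of $P_s$. By (1), $h$ and $\pi^*$ are constant on cells, so
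$$\mathbf h^*=\sum_sh(s)P_s,\qquad\Pi_a^*=\sum_{s:\,\pi^*(s)=a}P_s .$$

Define states on $\mathcal Y$ and an operator $K_*$ by
$$\nu_s=\frac1A\sum_{a,r,w'}\langle s|M^a_{w',r}|s\rangle\;|a,r\rangle\langle a,r|\otimes\tau_{w'},\qquad K_*=\sum_sP_s\otimes\sqrt{\nu_s}.$$
For $(f^*,K_*)$, Eq. (3) restricted to the range of $P_s$ is Eq. (1) in cell $s$. So $(f^*,K_*)$ is a hypothesis.

Because the POVMs of the environment are diagonal, $\Omega_w=\sum_s|\phi_{w,s}\rangle\langle\phi_{w,s}|\otimes\nu_s$. Hence $\Omega=\sum_s\sigma_s\otimes\nu_s$, with $\sigma_s\succeq0$ supported on the range of $P_s$. Put $\sigma=\operatorname{tr}_{\mathcal Y}\Omega=\sum_s\sigma_s$ and $R=\sqrt\sigma\otimes I$. Then
$$\sqrt\Omega=RK_*=K_*R,\qquad RF_{f^*}=F_{f^*}R. \tag{11}$$
Lemma 1(b), Fact 1 and $\dim\mathcal Y\le\kappa$ give
$$\|\sqrt{\hat\Omega}-\sqrt\Omega\|_2\le\eta,\qquad\|\hat R-R\|_2\le\eta. \tag{12}$$

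### D.2 The true hypothesis is never removed

By (11) and (12), each of the two norms in (4) is at most $2\eta$ at $(f^*,K_*)$. So the true hypothesis satisfies (4).

Suppose episode $j$ adds (5). Write $F=F_{f_j}$ and $\Delta=K_j^2-K_*^2$, so that $\|\Delta\|\le1$. Eq. (3) for $(f_j,K_j)$ and the identity $\Omega=R^2K_*^2$ give
$$\operatorname{tr}(\Omega O_{f_j})=\lambda\operatorname{tr}(R^2\Delta F). \tag{13}$$
The left side of (4) at $(f_j,K_j)$ is at most $9\sqrt m\,\eta$. By (11) and (12),
$$\|R(K_j-K_*)\|_2\le11\sqrt m\,\eta,\qquad\|FR-RF\|_2\le11\sqrt m\,\eta .$$
Since $R$ commutes with $K_*$,
$$R\Delta=R(K_j-K_*)K_j+K_*R(K_j-K_*).$$
Hence $\|\Delta R\|_2=\|R\Delta\|_2\le22\sqrt m\,\eta$.

Let $E=\hat R-R$, so that $\hat R^2-R^2=ER+RE+E^2$. By cyclicity of the trace,
$$\operatorname{tr}\big[(\hat R^2-R^2)\Delta F\big]=\operatorname{tr}[ER\Delta F]+\operatorname{tr}[E\Delta RF]+\operatorname{tr}[E\Delta(FR-RF)]+\operatorname{tr}[E^2\Delta F].$$
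By Cauchy–Schwarz, the four terms are at most $22\sqrt m\,\eta^2$, $22\sqrt m\,\eta^2$, $11\sqrt m\,\eta^2$ and $\eta^2$ in absolute value. Together with (13) and Lemma 1(a), this yields
$$\big|\lambda\operatorname{Re}\operatorname{tr}(\hat R^2\Delta F)-Z\big|\le\zeta+56\lambda\sqrt m\,\eta^2=\xi .$$
So the true hypothesis satisfies (5). Consequently $\rho_j\ge\rho^*$ in every episode.

### D.3 Total regret

Represent a hypothesis by the triple of Hermitian matrices $\theta=(K,K^2,F_f)\in\mathbb R^{3\kappa^2}$. After division by its right side, the constraint added in episode $j$ has the form $\|\mathcal C_j(\theta)\|\le1$ with $\mathcal C_j$ affine. It holds at the true hypothesis $\theta^*$ and at all later hypotheses.

At $\theta_j$ we have $\|\mathcal C_j(\theta_j)\|\ge3\sqrt m$. For (4) this is the test in Step 4. For (5) it holds because $Z\ge B$.

Suppose that $m$ episodes are completed. Let $L_j$ be half the linear part of $\mathcal C_j$, and let $z_j=\theta_j-\theta^*$. Then $\|L_iz_j\|\le1$ for $i<j$, and $\|L_jz_j\|\ge(3\sqrt m-1)/2\ge\sqrt m$. Also $\|z_j\|\le\sqrt{3\kappa}$. Since $\|\hat R\|^2\le T/\gamma\le T^{3/2}$, we have $\|L_j\|\le\sqrt\kappa\,T^{3/2}$. Lemma 2 gives
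$$m\le3\kappa^2\log_2(1+3m\kappa^2T^3),$$
which contradicts the choice of $m$.

So at most $m$ episodes are started. Each has shortfall at most $B+2$ and $\rho_j\ge\rho^*$. The regret is therefore at most $m(B+2)+1$. Our choice of $\gamma$ gives $\xi=\tilde O(H\kappa^2\sqrt{AT})$, and the theorem follows. $\square$

## E PROOF OF THEOREM 3

We use the notation of Appendix D.1. For a Hermitian operator $\mathbf u$ on $\mathbb C^D$, define
$$\mathcal T_a\mathbf u=\sum_sA\operatorname{tr}\big[\nu_s\big(|a\rangle\langle a|\otimes\Gamma(\mathbf u)\big)\big]\,P_s .$$
This map is monotone and commutes with adding scalars. In an ordinary round at $w$ with POVM $\Pi$,
$$\mathbb E[\,r+\operatorname{tr}(\tau_{w'}\mathbf u)\,]=\sum_a\operatorname{tr}\big[\tau_w(\mathcal T_a\mathbf u)\Pi_a\big]. \tag{14}$$
The learner runs $\lfloor T/L\rfloor$ blocks of $L$ rounds. The parameters $L$, $\gamma$, $\delta$ and $\vartheta=\alpha T\ge L$ are fixed at the end.

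**Estimation.** Fix an orthonormal basis of the Hermitian $\kappa\times\kappa$ matrices. After each probe, measure a uniformly random basis element $X$ on the sample, obtain an outcome $o$, and add $\kappa^2oX/\gamma$ to a running total $\hat\Omega$. In this appendix, $\Omega$ is the sum of $\Omega_w$ over all rounds before the current block, $\sigma=\operatorname{tr}_{\mathcal Y}\Omega$ and $\hat\sigma=\operatorname{tr}_{\mathcal Y}\hat\Omega$.

The difference $\hat\Omega-\Omega$ is a martingale. By Azuma's inequality in each coordinate, with probability $1-\delta$ every block starts with
$$\|\hat\Omega-\Omega\|_1\le\chi:=C\kappa^4\sqrt{T\ell}/\gamma .$$
Call such a block good. The parameters will satisfy $\chi\le\vartheta/2$. If $\hat\sigma\succeq-\vartheta/2$ fails, the block is not good and the learner uses an arbitrary POVM.

**Planning.** Put $\epsilon_1=12A^2DL\chi/\vartheta$. Before a block, set $\mathbf u_0=0$. For $j=1,\dots,L$, let $\hat{\mathbf Q}_a$ be the Hermitian part of
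$$(\hat\sigma+\vartheta)^{-1}\Big(A\operatorname{tr}_{\mathcal Y}\big[\hat\Omega\,\big(I\otimes|a\rangle\langle a|\otimes\Gamma(\mathbf u_{j-1})\big)\big]+j\vartheta\Big). \tag{15}$$
By semidefinite programming, find a POVM $\Pi^j$ that maximizes $\sum_a\operatorname{tr}(\Pi_a\hat{\mathbf Q}_a)$ to within $\epsilon_1/3$. Obtain $\mathbf u_j$ by combining the $\hat{\mathbf Q}_a$ one at a time with $X\vee Y=(X+Y+|X-Y|)/2$, and then clipping the spectrum to $[0,j]$. An ordinary round with $j$ rounds left in the block uses $\Pi^j$. All of this takes polynomial time.

**One step of planning.** Consider a good block. Let $\mathbf Q_a$ be (15) with $\Omega,\sigma$ in place of $\hat\Omega,\hat\sigma$. With $\mathbf b=\vartheta(\sigma+\vartheta)^{-1}$,
$$\mathbf Q_a=\mathcal T_a\mathbf u_{j-1}+\mathbf b\,(j-\mathcal T_a\mathbf u_{j-1}).$$
The operators $\sigma$, $P_s$ and $\mathbf Q_a$ all commute, and $0\preceq\mathcal T_a\mathbf u_{j-1}\preceq\mathbf Q_a\preceq j$. Let $\mathbf U=\max_a\mathbf Q_a$, taken in a common eigenbasis.

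Since $\|(\hat\sigma+\vartheta)^{-1}\|\le2/\vartheta$, we have $\|\hat{\mathbf Q}_a-\mathbf Q_a\|\le2(AL+L)\chi/\vartheta\le\epsilon_1/(3AD)$. Absolute value and clipping are Hilbert–Schmidt contractions on Hermitian matrices. Also, the maximum of $\sum_a\operatorname{tr}(\Pi_a\mathbf Q_a)$ over POVMs is $\operatorname{tr}\mathbf U$. Therefore
$$\|\mathbf u_j-\mathbf U\|\le\epsilon_1,\qquad\sum_a\operatorname{tr}\big[\Pi^j_a(\mathbf U-\mathbf Q_a)\big]\le\epsilon_1. \tag{16}$$

On the range of $P_s$ we have $\mathbf U\succeq\mathcal T_{\pi^*(s)}\mathbf u_{j-1}$. By (1), (16) and induction,
$$\mathbf u_j\succeq j(\rho^*-\epsilon_1)+\mathbf h^*-H. \tag{17}$$

Next, substitute $\mathcal T_a\mathbf u_{j-1}=\mathbf U-(\mathbf U-\mathbf Q_a)-\mathbf b(j-\mathcal T_a\mathbf u_{j-1})$ into (14). Since $0\preceq\mathbf U-\mathbf Q_a\preceq L$, Eq. (16) gives $\|(\mathbf U-\mathbf Q_a)\Pi_a^j\|\le\sqrt{L\epsilon_1}$. By Cauchy–Schwarz, $|\operatorname{tr}(\tau_w\mathbf bX)|\le\|X\|\sqrt{\operatorname{tr}(\tau_w\mathbf b)}$ for every $X$. So in an ordinary round,
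$$\mathbb E[\,r+\operatorname{tr}(\tau_{w'}\mathbf u_{j-1})\,]\ge\operatorname{tr}(\tau_w\mathbf u_j)-\epsilon_1-A\sqrt{L\epsilon_1}-AL\sqrt{\operatorname{tr}(\tau_w\mathbf b)}. \tag{18}$$
In a probe, the corresponding loss is at most $L$.

**Total regret.** A block increases $\sigma$ by the sum $\Sigma$ of the states $\tau_w$ at which its rounds start, and $\|\Sigma\|\le\vartheta$. Since $x\le2\ln(1+x)$ on $[0,1]$,
$$\operatorname{tr}(\Sigma\mathbf b)\le2\vartheta\big(\ln\det(\sigma+\Sigma+\vartheta)-\ln\det(\sigma+\vartheta)\big).$$
Hence $\operatorname{tr}(\tau_w\mathbf b)$ sums over all rounds to at most $2\alpha TD\ln(1+1/\alpha)$.

Telescope (18) within each good block, use (17) with $j=L$, and apply Cauchy–Schwarz to the last term of (18). The blocks overrun time $T$ by at most the number of probes. The expected regret is thus at most
$$L+T\Big(\delta+\frac HL+\gamma(L+1)+2\epsilon_1+A\sqrt{L\epsilon_1}+AL\sqrt{2\alpha D\ln(1+1/\alpha)}\Big).$$

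Take $\delta=\epsilon/8$ and $L=\lceil8H/\epsilon\rceil$. Take $\gamma$ and $\alpha$ inverse polynomial, so that their terms are at most $\epsilon/8$. Then $\epsilon_1\le\mathrm{poly}(D,A,H,1/\epsilon)\sqrt{\ell/T}$. For polynomially large $T$, the conditions on $\vartheta$ hold and each of the seven terms contributes at most $\epsilon T/8$. Finally, implement the machine of Theorem 1 with total error $\epsilon/8$. $\square$

## F PROOF OF THEOREM 4

Run Algorithm 1 with plans in place of hypotheses and with
$$\gamma=(nA^2\kappa^2/T)^{1/3},\quad m=\lceil Cn\ell\rceil,\quad\xi=\lambda(2\sqrt{\beta T}+\beta),\quad B=\zeta+2\sqrt m\,\xi .$$
In Step 4, add the constraint $|\operatorname{tr}(\hat\Omega O_f)|\le\xi$. As before, we may assume $\gamma\le1$ and work on the event of Lemma 1.

By Fact 1, $|\operatorname{tr}[(\hat\Omega-\Omega)O_f]|\le\xi$ for every plan. Moreover $\operatorname{tr}(\Omega O_f)=\langle N,e_f\rangle$, an inner product in $\mathbb R^n$. By (10), $f^*$ satisfies every constraint, so $\rho_j\ge\rho^*$.

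Let $N_j$ be the count vector of episode $j$. For $i<j$, the constraints give $|\langle N_i,e_{f_j}\rangle|\le2\xi$. For a completed episode, Lemma 1(a) gives $\langle N_j,e_{f_j}\rangle\ge B-\zeta=2\sqrt m\,\xi$. Apply Lemma 2 with $L_j=\langle N_j,\cdot\rangle/(2\xi)$, $z_j=e_{f_j}$ and $b=2HT\sqrt n$. It shows that fewer than $m$ episodes are completed.

Since $\gamma\le1$ implies $\gamma T\ge\kappa^2$, we have $\beta=\tilde O(T)$. The regret is at most
$$m(B+2)+1=\tilde O\Big(nH\gamma T+n^{3/2}AH\kappa\sqrt{T/\gamma}\Big)=\tilde O\big(H(n^2A\kappa T)^{2/3}\big).\qquad\square$$

## G PROOF OF THEOREM 5

(a) Choose $N$ with $N\ge8T\ln(2N)$, and cut $[0,1]$ into $N$ equal intervals. Draw $b\in\{\pm1\}^N$ uniformly and assign interval $i$ to cell $b_i$. The next state is always uniform. Action $a\in\{\pm1\}$ pays $1$ exactly when it equals the cell. Thus $\rho^*=1$ and $h=0$.

In the basis of normalized indicators of the intervals, each step prepares
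$$\Psi=\phi_+\otimes|{+1}\rangle+\phi_-\otimes|{-1}\rangle,\qquad\phi_\pm=\frac{\mathbf 1\pm b}{2\sqrt N}.$$
Everything the learner retains from a step is the outcome of a measurement on this $2N$-dimensional state, chosen according to its classical history. By Holevo's bound and the chain rule, the mutual information between $b$ and the history is at most $T\ln(2N)$.

Let $\bar b$ be the posterior mean of $b$ before a given step. Independence of the $b_i$ and Pinsker's inequality give $\mathbb E\|\bar b\|^2\le2T\ln(2N)\le N/4$. Now
$$\phi_+\phi_+^\top-\phi_-\phi_-^\top=\frac{\mathbf 1b^\top+b\mathbf 1^\top}{2N},$$
and the posterior mean of this matrix has trace norm at most $\|\bar b\|/\sqrt N$. By Helstrom's bound, the expected reward in the step is at most $\frac12+\frac12\mathbb E\|\bar b\|/\sqrt N\le\frac34$. Hence some $b$ gives expected regret at least $T/4$.

(b) With $S=n=1$ and a fixed density, the registers carry no information and the environment is an $A$-armed Bernoulli bandit. Its minimax expected regret is $\Omega(\sqrt{AT})$ for $T\ge A\ge2$ [25]. $\square$
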